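# Mask Lag in Diffusion Beam Search: A Critical Schedule Exponent for Rugged Gaussian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Beam search over a masked diffusion model chooses among $B$ children by scoring their maximum a posteriori (MAP) completions. Children reveal different numbers of positions, so selection also affects how fast the sequence is unmasked. We ask whether the search keeps to its masking schedule. We study an i.i.d. prior with one most likely letter of mass $p_0$ and equal masses on the others, a Gaussian reward with correlation length $\ell=L/\lambda$, and a number of steps proportional to the sequence length $L$. Letting $L\to\infty$ and then $\lambda\to\infty$, we derive a differential equation for the mask count under greedy selection. Its late behavior depends on the exponent $a$ with which the scheduled masked fraction vanishes, and changes at $a=1/p_0$. For $1<a<1/p_0$, which includes the cosine schedule on uniform DNA, the search falls polynomially behind. Taking $B\to\infty$ last, it holds $\log B/(a-1)$ masks per remaining step, and its running score settles at a level that does not depend on $B$. In this range, for each fixed $B\ge2$, greedy search returns reward $O(\sqrt\ell)$. Sufficiently sharp annealing returns $\Theta(\sqrt{\ell\log\lambda})$, the best order attainable by selecting on MAP scores. Replacing those scores by exact expected continuation rewards limits every selection rule to $O(\sqrt\ell)$.

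## 1 Introduction

Progress-Annealed Candidate Selection (PACS; Anonymous, 2027) designs regulatory DNA by search over a masked diffusion model. At each step, a parent proposes $B$ children. Each child is scored by filling its masks with the most probable letters and calling a reward oracle. One child survives, and the preference for high scores grows with denoising progress.

Progress is read from the masking schedule, and the authors note that this is not the measured fraction of revealed positions. The difference can be systematic. Revealing a letter that agrees with the MAP completion may leave the score unchanged, while revealing any other letter edits a sequence that has already been optimized. Once most edits are harmful, the best child tends to be one that reveals little. The postponed positions must still be revealed later, when fewer steps remain. This raises the question we study: *How far does MAP-valued search drift from its masking schedule, and what does the drift cost?*

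We answer it for a product prior and a rugged Gaussian reward (Section 3). The alphabet is finite and the reverse proposal is the one used by PACS, so children reveal several positions and revisit positions rejected earlier.

Our contributions in this model are threefold:

- We derive a closed equation for the mask count and running score of greedy search (Theorem 1).
- We identify the critical schedule exponent $1/p_0$. For exponents between $1$ and $1/p_0$, we compute the limiting lag and score for large pools (Theorem 2).
- In that range, we prove that annealing beats greedy selection by a factor that is unbounded in $\lambda$. It also beats every rule that selects on the exact expected reward which MAP lookahead is meant to approximate (Theorem 3).

## 2 Related work

**Inference-time search.** Value-based decoding selects among sampled continuations using estimates of future reward (Li et al., 2024; Uehara et al., 2025). The theory in Anonymous (2027) describes one transition as $B\to\infty$. Both that work and Zhan et al. (2026) motivate late selection by the unreliability of early scores. We analyze whole trajectories and obtain a different reason to select late.

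**Guidance and unmasking rates.** The closest observation is due to Rojas et al. (2026). They show that unnormalized classifier-free guidance can accelerate unmasking, and they remove the effect by normalizing the rates. The lag studied here arises from selection, even though every proposal has the correct rate.

**Mutation–selection balance.** With a product prior, MAP search resembles a $(1,B)$ evolutionary algorithm on a shrinking set of positions. Several ingredients are classical: the error threshold (Eigen, 1971), the need for a pool large enough to contain an unchanged offspring (Rowe & Sudholt, 2014), and selection for lower mutation rates at equilibrium (Feldman & Liberman, 1986). The constant $D_B$ below parallels Beyer's (1995) self-adaptation response. Our setting adds a deadline, which feeds rejected mutations back into the future mutation rate.

**Dynamics on random landscapes.** Exponentially correlated landscapes go back to Weinberger (1990). Dandi et al. (2025) characterize block-sequential spin glass dynamics by Gaussian conditioning (Bolthausen, 2014), with a bounded number of blocks. We handle linearly many adaptive steps by combining conditioning with the Hoeffding (1948) decomposition and chaining (Dudley, 1967).

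## 3 Background and problem formulation

### 3.1 Prior and Reward

Letters are $0,\dots,q-1$, with $q\ge2$. The prior is i.i.d. across positions. Letter $0$ has mass $p_0\in[1/q,1)$, and the other letters share $\vartheta=1-p_0$ equally. The denoiser is exact, so MAP completion fills every mask with $0$, with ties broken in favor of $0$. We call the reveal of a nonzero letter a *mutation*.

The reward is a centered Gaussian function on sequences of length $L$, with
$$\mathbb E\,r(x)r(x')=e^{-d_H(x,x')/\ell},\qquad \ell=L/\lambda .$$
Here $d_H$ is Hamming distance, and $\lambda$ measures ruggedness.

### 3.2 Schedule and Search

There are $S=\lfloor L/k\rfloor$ steps, where $k>0$ is fixed. After $t$ steps, write $j=S-t$ and $\tau=\log(S/j)$. The scheduled masked fraction is $f(j/S)$, where $f(0)=0$ and $f(1)=1$. We assume that
$$a_\tau=-\frac{d}{d\tau}\log f(e^{-\tau})$$
is positive, Lipschitz, and convergent to a limit $a\ge1$. The linear schedule $f(s)=s$ has $a=1$. The cosine schedule $f(s)=1-\cos(\pi s/2)$ has $a=2$.

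We follow one lineage, since PACS runs its lineages independently. Each of $B\ge2$ independent children reveals each masked position with probability
$$\eta_j=1-\frac{f((j-1)/S)}{f(j/S)}=\frac{a_\tau}{j}+O(j^{-2}),$$
and draws the letter from the prior. A *selection rule* chooses the survivor using the scores seen so far and independent randomness. Greedy selection takes the highest current score.

Let $N_t$ be the masked set, $n_t=|N_t|$, and $\hat x_t$ the MAP completion. The *final* sequence is $\hat x_S$. The *archived* sequence is the best $\hat x_t$ along the lineage. "With high probability" (w.h.p.) means with probability tending to one as $L\to\infty$, all other parameters being fixed.

## 4 Results

### 4.1 An Equation for the Mask Count

We first define an idealized step. Take $B$ independent copies of
$$X=\sum_{i=1}^{M}(G_i-z),\qquad M\sim\mathrm{Poisson}(\mu),\quad G_i\sim N(0,1),$$
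with all variables independent. Let $J$ index the largest copy, and set
$$\Gamma(\mu,z)=\mathbb E X_J,\qquad m(\mu,z)=\mathbb E M_J=-\partial_z\Gamma(\mu,z).$$
We have $\Gamma(\mu,0)>0$ and $m\ge(1-e^{-\mu})^B$. Hence $\Gamma(\mu,\cdot)$ has a unique zero $z_B(\mu)>0$, the score at which selection balances mutation. Define the ratio of accepted to proposed mutations at balance by
$$w_B(\mu)=m(\mu,z_B(\mu))/\mu .$$

**Theorem 1 (Mask lag).** *Let $Y$ solve*
$$\frac{d}{d\tau}\log Y=1-a_\tau\big[p_0+\vartheta\,w_B(\vartheta a_\tau Y)\big],\qquad Y(0)=k, \tag{1}$$
*and put $\zeta(\tau)=z_B(\vartheta a_\tau Y(\tau))$. Fix $0<\varepsilon<\bar\tau$. For all sufficiently large $\lambda$, w.h.p. greedy search satisfies*
$$\Big|\frac{n_t}{j}-Y(\tau)\Big|\le\varepsilon\quad(0\le\tau\le\bar\tau),\qquad \Big|\frac{r(\hat x_t)}{\sqrt{2\ell}}-\zeta(\tau)\Big|\le\varepsilon\quad(\varepsilon\le\tau\le\bar\tau).$$

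Thus $Y$ is the number of masks per remaining step. The realized masked fraction is $F=Ye^{-\tau}/k$, and the scheduled one is $\bar F=f(e^{-\tau})$.

### 4.2 The Critical Schedule Exponent

Let $G^*$ be the maximum of $B$ independent standard normals. Put $\iota_B=\mathbb EG^*$ and $D_B=\tfrac12(1+\iota_B^2-\operatorname{Var}G^*)$.

**Theorem 2 (Three regimes).** *As $\tau\to\infty$, the solution of (1) behaves as follows.*

1. *If $a>1/p_0$, then $F=\bar F^{\,p_0+o(1)}$ and $\zeta\to\infty$.*
2. *If $1<a<1/p_0$, then $Y$ is bounded above and away from zero, so $F=\bar F^{\,1/a+o(1)}$. All limit points $Y_\infty$ of $Y$ and $\zeta_\infty$ of $\zeta$ satisfy, as $B\to\infty$,*
$$Y_\infty=(1+o(1))\frac{\log B}{a-1},\qquad \zeta_\infty^2=2\log\frac{a(1-p_0)}{1-ap_0}+o(1).$$
3. *For the linear schedule and $k\ge k_0(B,p_0)$, we have $D_B>0$,*
$$F\sim \frac{D_B}{k}\,\bar F\log\frac1{\bar F},\qquad \zeta\sim\frac{\iota_B}{\sqrt{\vartheta D_B\tau}}\to0 .$$

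The second regime has a simple interpretation. To hold $Y$ steady, the search must reveal $Y$ positions per step, while the sampler proposes $aY$. Selection at balance suppresses about $\log B$ mutations per step, which gives $(a-1)Y=\log B$. A larger pool builds a proportionally larger backlog, and the backlog cancels its effect on the score. When $ap_0>1$, reveals of the letter $0$ suffice to clear the backlog.

For uniform DNA the critical exponent is $4$. Under the cosine schedule, the realized masked fraction is $\bar F^{1/2+o(1)}$, and the large-pool running reward settles at $2\sqrt{\ell\log3}$. Early in the same run it is at least of order $\sqrt{B\ell}$, by (3) below. The archive therefore preserves a much higher score than the search can sustain.

### 4.3 Consequences for the Reported Sequence

The *delayed rule* selects uniformly while $f(j/S)>\lambda^{-1+2\epsilon_0}$ and greedily afterwards. The *continuation value* of a state is its expected terminal reward under ancestral sampling, with $r$ held fixed.

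**Theorem 3 (Annealing and exact values).** *Fix $q,p_0,k$, $B\ge2$, and a schedule with $a>1$. There are $c,C,\epsilon_0>0$, independent of $\lambda$, such that for all sufficiently large $\lambda$ each of the following holds w.h.p.*

*(a) If $a<1/p_0$, the final and archived rewards of greedy search are at most $C\sqrt\ell$.*

*(b) If $a>1/p_0$, the final reward of greedy search is at least $c\sqrt{\ell\log\lambda}$.*

*(c) The final reward of the delayed rule is at least $c\sqrt{\ell\log\lambda}$. The same holds for PACS with suitable schedule parameters, depending on $L$ and $\lambda$.*

*(d) Under any given selection rule, the final and archived rewards are at most $C\sqrt{\ell\log\lambda}$.*

*(e) If children are scored by their exact continuation values instead, the final reward under any given selection rule is at most $C'\sqrt\ell$, where $C'$ depends only on $q$ and $p_0$.*

For $1<a<1/p_0$, two children with delayed selection therefore beat any fixed number of children with greedy selection, once the reward is rugged enough. By (e), this advantage cannot be obtained by making the scores exact. In fact, for a fixed state with $n$ masks, the correlation between its MAP score and its continuation value is $e^{-\Theta(n/\ell)}$. The proof of (c) gains reward while $n/\ell\ge\lambda^{\epsilon_0}$, where this correlation is negligible. MAP scores are useful there because selection keeps most of the completion unchanged.

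## 5 Conclusion and Limitations

In this model, selection changes the unmasking rate enough to determine the order of the final reward. For $1<a<1/p_0$, both delaying selection and raising the schedule exponent above $1/p_0$ improve that order.

The results are asymptotic and concern one family of priors and rewards. We ran no experiments, although the lag could be tested by recording mask counts during search. Theorem 2 describes the running score and does not give the constant in the final reward. The constant in Theorem 3(a) may depend on $B$. Greedy search at $a=1/p_0$ is not resolved. Part (c) uses a much sharper annealing schedule than the PACS default. Part (e) concerns mean continuation rewards, not exponential soft values.

## A The Idealized Step

Throughout the appendices, constants $c,C>0$ may change between lines and never depend on $L$ or $\lambda$. Let $\psi(z)=\mathbb E(G-z)_+$ for a standard normal $G$.

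**Regularity.** The function $\Gamma$ is convex in $z$. Almost surely, ties occur only between copies with $M=0$. Poisson size-biasing gives
$$m(\mu,z)=\mu B\,\Pr\Big(X_1+G-z>\max_{b\ge2}X_b\Big).$$
Expanding in the Poisson counts shows that $\Gamma$ and $m$ are locally Lipschitz. Since $\partial_z\Gamma=-m<0$, so are $z_B$ and $w_B$. Also $0<w_B\le B$, so (1) has a unique global solution.

**Two inequalities.** We always have $X_J\ge X_1$. If one of the other copies has no jumps, then $X_J\ge(X_1)_+$. Therefore
$$\Gamma(\mu,z)\ge\mu e^{-\mu}\psi(z)-(1-e^{-\mu})^{B-1}\mu(1+|z|). \tag{2}$$
Convexity gives $m(\mu,z_B)\le 2\Gamma(\mu,z_B/2)/z_B$. Bounding $X_J$ by the sum of all positive jumps gives $\Gamma(\mu,z)\le B\mu\psi(z)$. Together with (2) at $z=z_B$, these yield
$$\frac{\psi(z_B)}{1+z_B}\le e^{\mu}(1-e^{-\mu})^{B-1},\qquad w_B\le\frac{2B\,\psi(z_B/2)}{z_B}. \tag{3}$$

**Lemma 1 (Limiting cases).**

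*(i) Fix $B$. As $\mu\to0$, we have $z_B\to\infty$ and $w_B\to0$. As $\mu\to\infty$, we have $\sqrt\mu\,z_B\to\iota_B$ and $\mu(1-w_B)\to D_B>0$.*

*(ii) If $B\to\infty$ and $\mu/\log B\to\xi\in[0,\infty]$, then $w_B\to(1-1/\xi)_+$. If $1<\xi<\infty$, then also $e^{-z_B^2/2}\to1-1/\xi$.*

*Proof.* (i) The claims for $\mu\to0$ follow from (3). As $\mu\to\infty$, the central limit theorem and bounded second moments give $\Gamma(\mu,y/\sqrt\mu)/\sqrt\mu\to\iota_B-y$. Hence $\sqrt\mu\,z_B\to\iota_B$.

Let $\Pi(\mathbf u,\mathbf v)$ be the probability that the first of $B$ independent normals with means $u_b$ and variances $v_b$ is largest. Given the counts, after a common shift and scaling, the $X_b$ have parameters
$$u_b=-z_B(M_b-\mu)/\sqrt\mu,\qquad v_b=M_b/\mu .$$
These converge uniformly to $0$ and $1$ on the event $\max_b|M_b-\mu|\le\mu^{2/3}$, whose complement has probability $o(1/\mu)$. By symmetry, $\mathbb E\Pi=1/B+o(1/\mu)$. By size-biasing, replacing $M_1$ with $M_1+1$ changes this expectation to $m/(\mu B)$. The replacement changes $u_1$ by $-(\iota_B+o(1))/\mu$ and $v_1$ by $1/\mu$. Differentiating the normal density gives
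$$m-\mu\to B\big(-\iota_B\partial_{u_1}\Pi+\partial_{v_1}\Pi\big)(\mathbf 0,\mathbf 1)=-\iota_B^2+\tfrac12\big(\mathbb E (G^*)^2-1\big)=-D_B .$$
The Gaussian Poincaré inequality gives $\operatorname{Var}G^*\le1$, so $D_B>0$.

(ii) If $\xi=\infty$, then
$$|m-\mu|\le\mathbb E\max_b|M_b-\mu|\le C(\sqrt{\mu\log B}+\log B)=o(\mu).$$
If $\xi=0$, then eventually $\mu\le\frac14\log B$. The first inequality in (3) gives $z_B\ge B^{1/3}$ for large $B$, and the second gives $w_B\to0$.

Suppose $0<\xi<\infty$. Then
$$\frac{\Gamma(\mu,z)}{\mu}\to \Gamma_\infty(z):=\inf_{\beta>0}\frac{1/\xi+e^{\beta^2/2-\beta z}-1}{\beta}.$$
The upper bound is Jensen's inequality applied to $\sum_be^{\beta X_b}$. For the lower bound, Cramér's theorem shows that for each $x<\Gamma_\infty(z)$ some copy exceeds $x\mu$ with probability tending to one. Uniform integrability of the negative part follows from $X_J\ge X_1$.

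If $\xi\le1$, then $\Gamma_\infty>0$ everywhere, so $z_B\to\infty$. Convexity gives $m\le\Gamma(\mu,0)/z_B=o(\mu)$.

If $\xi>1$, define $z_*>0$ by $e^{-z_*^2/2}=1-1/\xi$. At $z=z_*$ the numerator above is nonnegative and vanishes at $\beta=z_*$. Thus $\Gamma_\infty(z_*)=0$. The convex function $\Gamma_\infty$ lies below the smooth function obtained by fixing $\beta=z_*$, and touches it at $z_*$. It is therefore differentiable there, with derivative $-e^{-z_*^2/2}$. Convergence of convex functions now gives $z_B\to z_*$ and $w_B\to e^{-z_*^2/2}$. ∎

## B The Reward Along an Adaptive Lineage

This appendix shows that search cannot substantially distort the distribution of mutation effects while many masks remain. Constants here depend only on $q$ and $p_0$, for $L$ sufficiently large.

### B.1 Construction

**Marks.** Call a reveal *active* if it is a mutation under MAP scoring, or any reveal under exact scoring. Let $A_t$ count the active reveals in the first $t$ steps.

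We sample all proposals in advance, as independent marks on all $L$ positions.

- Under exact scoring, each child marks each position with probability $\eta_j$ and attaches a letter drawn from the prior.
- Under MAP scoring, each child marks each position with probability $\vartheta\eta_j$ and attaches a uniform nonzero letter. Each position also receives a *closing mark* with probability $p_0\eta_j/(1-\vartheta\eta_j)$, shared by all children at that step.

A child reveals its marked positions that are still masked. Under MAP scoring, it also reveals as $0$ any other masked position with a closing mark. MAP scores depend only on mutations, so sharing the closing marks does not change the law of the lineage. Given the marks, a later state is determined by its time, an earlier state, and the active reveals between them.

Put $t^*=S-\lceil\sqrt L\rceil$. W.h.p. the children before time $t^*$ have two properties. Each has at most $\ell$ marks, by a Chernoff bound. At most $L^{7/4}$ pairs of positions are marked by a common child, since the expected number is $O(\sum_{j>\sqrt L}L^2/j^2)=O(L^{3/2})$. Closing marks are not counted here. Condition on marks with these properties, and on the rule's auxiliary randomness.

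**Features.** Put $\rho=e^{-1/\ell}$ and $\phi(v)=\sqrt\rho\,e_*+\sqrt{1-\rho}\,e_v\in\mathbb R^{q+1}$, where $e_*,e_0,\dots,e_{q-1}$ are orthonormal. We may write
$$r(x)=\langle g,\Phi(x)\rangle,\qquad \Phi(x)=\bigotimes_i\phi(x_i),$$
with $g$ standard Gaussian. A state is scored by placing a vector $\phi_*$ at each masked position. For MAP scoring $\phi_*=\phi(0)$, and for exact scoring $\phi_*$ is the prior mean of $\phi$. For every active letter $v$, the squared sine of the angle between $\phi(v)$ and $\phi_*$ lies in $[c/\ell,C/\ell]$.

For $T\subseteq[L]$, let $\mathcal H_T$ be the tensor product with factor $\phi_*^\perp$ on $T$ and $\mathbb R\phi_*$ elsewhere. These spaces form an orthogonal decomposition. Call a set of positions *small* if it has at most one element, or is contained in the marked set of one child before time $t^*$. Let $P_N$ project onto the sum of those $\mathcal H_T$ for which $T\cap N$ is small. Subsets of small sets are small, so $P_N$ increases as $N$ decreases. We use two properties.

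**(P1)** *For $s\le t^*$, conditionally on the lineage up to time $s$, the vector $(I-P_{N_s})g$ is standard Gaussian in its subspace.*

Every score used before time $s$ is the inner product of $g$ with a vector in the range of $P_{N_s}$. Hence the event that the lineage follows a specified path to a masked set $N$ is determined by $P_Ng$.

**(P2)** *If $x$ has $A$ active letters in $N$, then $\|P_N\Phi(x)\|^2\le Ce^{-cA/\ell}$.*

The left side is the probability that $T\cap N$ is small, where $T$ includes each position independently with probability equal to its squared sine. The probability that $|T\cap N|\le1$ is at most $C(1+A/\ell)e^{-cA/\ell}$. Every larger small set contains a jointly marked pair, which contributes at most $CL^{7/4}/\ell^2=o(1)$. This term is absorbed because $A/\ell\le\lambda$ and $\lambda$ is fixed.

**Mutation effects.** For $v\ne0$, write $\phi(v)=\rho(\phi(0)+\sqrt\theta\,\chi_v)$, where $\theta=\rho^{-2}-1\sim2/\ell$ and $\chi_v\perp\phi(0)$ is a unit vector. Let $U$ be a set of mutations $(i,v)$ at distinct positions with $x_i=0$. Define $\Psi_U(x)$ by replacing the corresponding factors of $\Phi(x)$ with $\chi_v$, and put $Z_U(x)=\langle g,\Psi_U(x)\rangle$. Applying a set $V$ of mutations gives
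$$r(x^V)=\rho^{|V|}\sum_{U\subseteq V}\theta^{|U|/2}Z_U(x). \tag{4}$$
W.h.p., for all $x,x'$ and $d\ge1$,
$$|r(x)-r(x')|\le C\sqrt{\lambda\,d_H(x,x')},\qquad \sum_{|U|=d}Z_U(x)^2\le C(qL)^d. \tag{5}$$
Both bounds follow from Gaussian concentration and a union bound over sequences. For the first, the variance is at most $2d_H/\ell$. For the second, there are at most $(qL)^d$ coordinates, and their covariance has operator norm at most $q^d$.

### B.2 A Uniform Estimate

Let $\nu_t$ be the empirical distribution of $Z_{\{(i,v)\}}(\hat x_t)$ over $i\in N_t$ and $v\neq0$. Write $W_1$ for the Wasserstein distance and $\gamma$ for the standard normal law. Define
$$h_t=\log\Big(e+\max_{s\le t}\frac{n_s}{\ell+A_t-A_s}\Big)\le\log(e+\lambda).$$

**Lemma 2.** *Under any selection rule with MAP scores, w.h.p. for all $t$,*
$$|r(\hat x_t)|\le C\sqrt{\ell h_t},\qquad W_1(\nu_t,\gamma)\le Ch_t\sqrt{\ell/n_t}\quad(n_t\ge1).$$
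*With exact scores, the first bound holds at $t=S$.*

*Proof.* **Scales.** Fix $t$, and abbreviate $x=\hat x_t$, $n=n_t$, and $h=h_t$. For $u\ge0$, let $s_u$ be the last $s\le\min(t,t^*)$ with $A_t-A_s\ge2^u\ell$, and set $P_u=P_{N_{s_u}}$. If no such time exists, set $s_u=0$ and $P_u=0$. These projections decrease in $u$ and vanish when $2^u>\lambda$. By (P2),
$$\|P_u\Phi(x)\|^2\le Ce^{-c2^u}. \tag{6}$$

From the state at a time $s\le t^*$, form a list $\mathcal L(s,u)$ of time–state pairs. If $s<t^*$, include all pairs reachable with at most $2^{u+1}\ell$ active reveals. If $s=t^*$, include all reachable pairs.

If $s_u<t^*$, then $A_t-A_{s_u}\le2^{u+1}\ell$, since one step before $t^*$ makes at most $\ell$ active reveals. In either case, all states visited from $s_u$ to $t$ belong to $\mathcal L(s_u,u)$. Moreover,
$$\ell+\log|\mathcal L(s_u,u)|\le C2^u\ell h. \tag{7}$$
For $s_u<t^*$, use $n_{s_u}\le3\cdot2^u\ell e^h$ and the bound $(eq(1+n_s/A))^A$ on the number of choices of at most $A$ reveals. For $s_u=t^*$, use the bound $B^{\lceil\sqrt L\rceil}$ on the number of paths.

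Now fix deterministic $s$ and $u$, condition on the lineage up to $s$, and put $E=\ell+\log|\mathcal L(s,u)|$. By (P1), a $\sigma$-Lipschitz function of $(I-P_{N_s})g$ exceeds its mean by $C\sigma\sqrt E$ with probability at most $e^{-3E}$. At $s=0$ the same holds for functions of $g$ itself. A union bound therefore covers boundedly many such functions for each pair of list entries, simultaneously for all $s\le t^*$ and $u\le\log_2L$. We may thus apply these bounds at the random times $s_u$ and to the states actually visited.

**The reward.** Decompose
$$r(x)=\langle g,(I-P_0)\Phi(x)\rangle+\sum_{u\ge0}\langle g,(P_u-P_{u+1})\Phi(x)\rangle .$$
Bound the first term using $\mathcal L(s_0,0)$, and term $u$ using $\mathcal L(s_{u+1},u+1)$. By (6) and (7),
$$|r(x)|\le C\sqrt{\ell h}+C\sum_{u\ge0} e^{-c2^u/2}\sqrt{2^u\ell h}\le C\sqrt{\ell h}.$$

**The mutation effects.** Let $\Psi$ have columns $\Psi_{\{(i,v)\}}(x)$, for $i\in N_t$ and $v\ne0$. A column at position $i$ lies in the spaces $\mathcal H_T$ with $T\cap N_t=\{i\}$. Columns at different positions therefore remain orthogonal after any projection used above. Also $\|P_u\Psi_{\{(i,v)\}}(x)\|\le\|P_u\Phi(x)\|$, because subsets of small sets are small. Hence $\|P_u\Psi\|_{\rm op}^2\le Ce^{-c2^u}$.

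Take the least $u_0\ge0$ with $c2^{u_0}\ge h$. For $u\ge u_0$, concentration gives
$$\|\Psi^\top(P_u-P_{u+1})g\|\le Ce^{-c2^u/2}\big(\sqrt n+\sqrt{2^u\ell h}\big).$$
Together these terms change the empirical distribution in $W_1$ by at most $Ce^{-h/2}+C\sqrt{\ell h/n}$.

For a fixed list entry, the remaining vector $\Psi^\top(I-P_{u_0})g$ has independent blocks, one per position. For the entry actually visited, its coordinate variances lie in $[1-Ce^{-h},1]$. Expressing $W_1$ as the integrated difference of distribution functions bounds the expected distance from $\gamma$ by $C(e^{-h}+n^{-1/2})$. This distance is $C/\sqrt n$-Lipschitz in $g$, so concentration adds at most $C\sqrt{2^{u_0}\ell h/n}$. Since $2^{u_0}\le Ch$ and $e^{-h}\le\ell/n$, the total is at most $Ch\sqrt{\ell/n}$. ∎

## C The Fluid Limit

Use MAP scores, with uniform selection before a time $\tau_0\ge0$ and greedy selection afterwards. View
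$$\mathcal N=n_t/\ell,\qquad \mathcal A=A_t/\ell,\qquad z=r(\hat x_t)/\sqrt{2\ell}$$
as functions of $\tau$. For limiting paths, put
$$K=\lambda e^{-\tau}/k,\qquad y=\mathcal N/K,\qquad \mu=\vartheta a_\tau y,\qquad \omega=Ch/\sqrt{\mathcal N},$$
where $h$ is the limit of $h_t$ and $C$ is the constant in Lemma 2.

**Lemma 3.** *Fix $\lambda$ and a bounded time interval $[0,\bar\tau]$. As $L\to\infty$, the paths $(\mathcal N,\mathcal A,z)$ are tight in the uniform topology. Every subsequential limit is almost surely Lipschitz and satisfies $z(0)=0$ and $|z|\le C\sqrt h$. Before $\tau_0$, it has $\mathcal N=\lambda f(e^{-\tau})$. For almost every later $\tau$,*
$$\mathcal N'=-p_0a_\tau\mathcal N-\mathcal A',\qquad \mathcal A'=K\tilde m,\qquad z'=K\tilde\Gamma,$$
*where*
$$(1-e^{-\mu})^B\le\tilde m\le B\mu, \tag{8}$$
$$\tilde\Gamma\ge\mu\big[e^{-\mu}(\psi(z)-\omega)_+-\min(1,\mu)(1+\omega+|z|)\big]. \tag{9}$$
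*When $\mu$ lies in a bounded set and $\omega\le1$, also*
$$|\tilde\Gamma-\Gamma(\mu,z)|+|\tilde m-m(\mu,z)|\le C\omega^{1/4}. \tag{10}$$

*Proof.* We now reveal the marks step by step and condition on $g$ and the past. Assume (5), and stop if a bound in Lemma 2 fails. These restrictions have vanishing probability of affecting the path. Implicit constants in $O(\cdot)$ may depend on $\lambda$ and $\bar\tau$ in this proof.

By (4), a child with mutation set $V$ changes $z$ according to
$$\ell\,\Delta z=\sum_{(i,v)\in V}\big(Z_{\{(i,v)\}}-z\big)+\text{remainder}.$$
A given set of $d$ mutations is proposed with probability at most $(C/j)^d$. By (5), Cauchy–Schwarz, and $j\ge e^{-\bar\tau}S$, the terms with $|U|\ge2$ contribute at most
$$C\sqrt\ell\sum_{d\ge2}\theta^{d/2}(CqL/j)^d=O(L^{-1/2})$$
to the expected absolute remainder. Expanding $\rho^{|V|}$ and $\theta$ contributes $O(1/L)$. The displayed sum has bounded second moment, again by (5).

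Up to total variation $o(1)$, the set $V$ consists of Poisson$(\mu)$ independent uniform choices among the available mutations. Each child can therefore be coupled to a compound Poisson sum with jumps $Z-z$, where $Z\sim\nu_t$. The counts agree with probability $1-o(1)$, and the expected score error is $o(1)$.

The selected count lies between the minimum and the sum of the children's counts, which gives (8). The argument for (2), applied to $\nu_t$ with $W_1(\nu_t,\gamma)\le\omega$, gives (9).

Next couple each jump to a normal jump with expected error at most $\omega$. The expected maximum changes by at most $B\mu\omega$. The selected count can change only if some score error exceeds $\delta$, or if two ideal scores, not both empty sums, are within $2\delta$. Conditional on the counts, the difference of two such scores has density at most one. The probability of a change is therefore at most $B\mu\omega/\delta+CB^2\delta+o(1)$. Taking $\delta=\sqrt\omega$ and using Cauchy–Schwarz gives (10).

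Closing marks remove $p_0a_\tau n_t/j+o(1)$ positions in expectation, and one step advances $\tau$ by $(1+o(1))/j$. This gives the stated drifts, which are bounded for fixed $\lambda$. The remainders in $z$ sum to $o(1)$ in expected absolute value. All other increments have second moments $O(L^{-2})$, so their martingale parts vanish by Doob's inequality. Tightness follows. The inequalities pass to the limit because their bounds are continuous in the path, and $\mathcal N$ stays positive by (8). ∎

Consequently, any open set of paths that contains all these limits contains the finite process w.h.p.

**Lemma 4 (Tracking the balance).** *Take $\tau_0=0$, and fix $y_0<k<y_1$ with $y_0>0$, and $\varepsilon>0$. There is $R$, independent of $\lambda$, such that the following holds for large $\lambda$. Until $y$ leaves $[y_0,y_1]$ or $K$ falls to $R$, we have $|z|\le C$ and*
$$\mathcal N(\sigma)\le\mathcal N(\tau)+C\big(\mathcal A(\tau)-\mathcal A(\sigma)\big)\qquad(\sigma\le\tau). \tag{11}$$
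*For almost every $\tau\ge\varepsilon$ in this period,*
$$|z-z_B(\mu)|\le\varepsilon,\qquad |\tilde m/\mu-w_B(\mu)|\le\varepsilon .$$

*Proof.* During this period, $\mu$ stays in a compact subset of $(0,\infty)$. By (8), $\tilde m\ge c$, so $-\mathcal N'\le C\mathcal A'$. This gives (11). It follows that $h\le\log(C+\mathcal N)$ and $\omega\le C\log(C+K)/\sqrt K$. Thus $\omega$ is uniformly small when $R$ is large.

Lemma 3 gives
$$(\log y)'=1-a_\tau\big[p_0+\vartheta\,\tilde m/\mu\big]. \tag{12}$$
By (8), the right side is bounded independently of $\lambda$. Hence $z_B(\mu(\tau))$ has a Lipschitz constant independent of $\lambda$. Put $\Delta=z-z_B(\mu)$. Since $\partial_z\Gamma\le-c$, (10) gives
$$|\Delta|'\le-K\big(c|\Delta|-C\omega^{1/4}\big)+C .$$
For any $\varepsilon'>0$ and sufficiently large $R$, this is at most $-cK\varepsilon'/2$ whenever $|\Delta|\ge\varepsilon'$. As $|\Delta(0)|\le C$, the error remains bounded, falls to $\varepsilon'$ within time $O(1/(\lambda\varepsilon'))$, and stays at or below that level. Choose $\varepsilon'$ small, and apply (10) and the local Lipschitz continuity of $m$. ∎

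## D Proofs of the Theorems

### D.1 Proof of Theorem 1

By (8) and (12), $y$ stays in a compact subset of $(0,\infty)$ on $[0,\bar\tau]$, independently of $\lambda$. Also $K\to\infty$ uniformly there as $\lambda\to\infty$. By Lemma 4, the right side of (12) differs from that of (1), evaluated at $y$, by an arbitrarily small amount outside an arbitrarily short initial interval. On that interval the difference is bounded. Grönwall's inequality gives $y\to Y$ uniformly. The score estimate follows from Lemma 4 and the continuity of $z_B$. ∎

### D.2 Proof of Theorem 2

If $ap_0>1$, the right side of (1) is eventually bounded above by a negative constant. Thus $Y\to0$. Lemma 1(i) gives $\zeta\to\infty$ and $(\log F)'\to-ap_0$, while $(\log\bar F)'\to-a$.

If $1<a<1/p_0$, put
$$w_*=\frac{1-ap_0}{a\vartheta}\in(0,1).$$
By Lemma 1(i), the equation $w_B(\mu)=w_*$ has a least solution $\mu_-$ and a greatest solution $\mu_+$ in $(0,\infty)$. For every $\delta>0$ and large $\tau$, the right side of (1) is uniformly positive when $\vartheta aY\le\mu_--\delta$. It is uniformly negative when $\vartheta aY\ge\mu_++\delta$. All limit points of $\vartheta a_\tau Y$ therefore lie in $[\mu_-,\mu_+]$.

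Applying Lemma 1(ii) along subsequences gives
$$\frac{\mu_\pm}{\log B}\to\frac1{1-w_*}=\frac{a\vartheta}{a-1}.$$
The same lemma gives $e^{-z_B(\mu)^2/2}\to w_*$ uniformly on $[\mu_-,\mu_+]$. These are the claimed limits.

For the linear schedule, (1) becomes $Y'=\mu(1-w_B(\mu))$, with $\mu=\vartheta Y$. By Lemma 1(i), if $k$ is large this derivative is always at least $D_B/2$. Thus $Y\to\infty$ and $Y'\to D_B$. The formula for $\zeta$ follows from $\sqrt\mu\,z_B\to\iota_B$. ∎

### D.3 Proof of Theorem 3

**Parts (d) and (e).** Part (d) is Lemma 2 with $h_t\le\log(e+\lambda)$. With exact scores every reveal is active, so $n_s=A_S-A_s$ and $h_S\le\log(e+1)$. Lemma 2 gives (e).

**Part (a).** As in Section D.2, choose $\tau_1$ and $0<y_0<y_1$ so that, for $\tau\ge\tau_1$, the right side of (1) is at least $c$ when $Y\le2y_0$ and at most $-c$ when $Y\ge y_1/2$. Enlarge the interval so that the bounded derivative in (12) keeps $y$ in $(2y_0,y_1/2)$ until $\tau_1$.

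Apply Lemma 4 with $\varepsilon$ small. Equation (12) then points inward near both endpoints. Thus $y\in[y_0,y_1]$ and $|z|\le C$ until $K=R$.

At that time $\mathcal N\le y_1R$. By (11), w.h.p. every later time $t$ in the finite process, including $t=S$, satisfies
$$n_s\le C(\ell+A_t-A_s)\qquad\text{for all }s\le t.$$
Hence $h_t\le C$, and Lemma 2 bounds all later rewards by $C\sqrt\ell$.

**Parts (b) and (c).** Write $\epsilon=\epsilon_0$. For a limiting path, let $\tau_1<\tau_2<\tau_3<\tau_4$ be the times at which $\mathcal N$ equals $\lambda^{2\epsilon}$, $\lambda^{\epsilon}$, $\lambda^{-\epsilon}$, and $\lambda^{-2}$, respectively. Lemma 3 gives
$$-C\le(\log\mathcal N)'\le-p_0a_\tau\le-c.$$
All four times are therefore $O(\log\lambda)$, and $\tau_2-\tau_1\ge1$ for large $\lambda$. Take $\bar\tau$ beyond them. In both cases selection is greedy from $\tau_1$ onward.

As $\lambda\to\infty$,
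$$\frac{\tau_3}{\log\lambda}\le\frac{1+\epsilon}{ap_0}+o(1)\quad\text{in (b)},\qquad \frac{\tau_3}{\log\lambda}\le\frac{1-2\epsilon}{a}+\frac{3\epsilon}{ap_0}+o(1)\quad\text{in (c)}.$$
Choose $\epsilon$ small enough that the relevant bound is below $1-7\epsilon$. On $[\tau_1,\tau_3]$ we then have
$$\mu\le C\mathcal Ne^\tau/\lambda\le C\lambda^{-5\epsilon}.$$

Since $K\mu=\vartheta a_\tau\mathcal N$ and $h\le C\log\lambda$, (9) gives
$$z'\ge c\,\mathcal Ne^{-\mu}(\psi(z)-\omega)_+-C\min(1,\mu)\big(\mathcal N+\sqrt{\mathcal N}\big)\log\lambda. \tag{13}$$
The integral of the loss term over $[\tau_1,\tau_3]$ is $O(\lambda^{-3\epsilon}\log^2\lambda)$. Over $[\tau_3,\tau_4]$ it is $O(\lambda^{-\epsilon/2}\log\lambda)$, because $\mathcal N$ decreases exponentially. The total loss is therefore $o(1)$.

Put $z^\dagger=\sqrt{(\epsilon/2)\log\lambda}$. On $[\tau_1,\tau_2]$ we have $\omega\le C\lambda^{-\epsilon/2}\log\lambda$, while $\psi(z)\ge\lambda^{-\epsilon/4-o(1)}$ for $z\le z^\dagger$. The gain term in (13) is thus at least $\lambda^{\epsilon/2}$ as long as $z\le z^\dagger$. Since $z(\tau_1)\ge-C\sqrt{\log\lambda}$, the path reaches $z^\dagger$ by time $\tau_2$. Consequently $z(\tau_4)\ge z^\dagger-o(1)$.

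W.h.p., the finite process therefore visits a state with fewer than $2\ell/\lambda^2$ masks and score above $\sqrt{2\ell}\,(z^\dagger-1)$. By (5), revealing the remaining masks changes the reward by at most $C\sqrt{\ell/\lambda}$. The final reward is at least $\frac12\sqrt{\epsilon\,\ell\log\lambda}$ for large $\lambda$.

It remains to realize the delayed rule within PACS. Its selection strength at step $t$ is $\kappa_{\max}\sigma_t^{\,p}$, where $\sigma_t$ is a smoothstep of scheduled progress and is strictly increasing in $t$. Choose $\sigma_*$ strictly between its values at the last uniform step and the first greedy step, and set $\kappa_{\max}=\sigma_*^{-p}$. As $p\to\infty$, the strength tends to zero before the switch and to infinity after it.

Almost surely, scores tie only for identical completions. In the construction of Section B.1, such children are identical states. For fixed $L$, the law of the PACS lineage therefore converges in total variation to that of the delayed rule. Choosing $p$ so that this distance is at most $1/L$ completes (c). ∎
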